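\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\renewcommand{\S}{\mathcal{S}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qb}{\overline{Q}}
\newcommand{\Vb}{\overline{V}}
\newcommand{\Vt}{\widetilde{V}}
\newcommand{\rb}{\overline{r}}
\newcommand{\Tb}{\overline{T}}
\newcommand{\Rucb}{\textsc{Rucb}}
\newcommand{\Tucb}{\textsc{Tucb}}
\newcommand{\AdaMB}{\textsc{AdaMB}}

\begin{document}
\title{A Short Proof of the Regret Bound for\\ Model-Based Adaptive Discretization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of the regret bound of Sinclair, Wang, Jain, Banerjee and Yu for \AdaMB, their model-based reinforcement learning algorithm on metric spaces. The algorithm, its bonuses and its splitting rule are unchanged. We show that the error of each Bellman backup is controlled by the diameter of the region where it is made, charge each episode to an earlier episode that passed nearby, and add up the diameters as a geometric series.

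The only probabilistic tool is the Azuma--Hoeffding inequality. The proof needs no couplings, no imported Wasserstein rates, no linear program and no bound on the size of the partition. It treats all dimensions at once, and its constant does not depend on the dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

An agent learning to control a system with continuous states and actions must decide how finely to describe that system. Adaptive discretization leaves this decision to the data: the agent starts with a single region, and subdivides any region that it has used often enough. Sinclair, Wang, Jain, Banerjee and Yu~\cite{adamb} combined this idea with estimates of the rewards and transitions. They showed that the resulting algorithm, \AdaMB, has sublinear regret in Lipschitz Markov decision processes (MDPs).

Three features make \AdaMB{} awkward to analyze. The samples behind a transition estimate are collected adaptively, at different points and resolutions. Planning consists of one backup per episode, so the $Q$-values rest on outdated value functions. Finally, the partition is itself random. The original proof meets each feature with separate machinery, summarized in Table~\ref{tab:compare}.

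\begin{table}[t]
\centering\small
\begin{tabular}{p{0.19\textwidth}p{0.39\textwidth}p{0.33\textwidth}}
\toprule
Step & Original proof~\cite{adamb} & This paper\\
\midrule
Transition estimates & Coupling with i.i.d.\ ghost samples and the Wasserstein rates of~\cite{weed}, separately for $d_\S>2$ and $d_\S\le2$ & Azuma--Hoeffding for sign functions, in all dimensions (Lemma~\ref{lem:lipschitz})\\[2pt]
One-step planning & A decreasing process, bounded through the size of the partition & Each episode is charged to an earlier one (Lemma~\ref{lem:decomposition})\\[2pt]
Sum of bonuses & Kraft's inequality, a linear program and its dual, weighted sums of counts & One geometric series (Lemma~\ref{lem:count})\\[2pt]
High probability & A further step after a bound in expectation & The decomposition already holds on sample paths\\
\bottomrule
\end{tabular}
\caption{\em The two proofs, step by step. Here $d_\S$ is the dimension of the state space.}
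\label{tab:compare}
\end{table}

\subsection{Our Contributions}

We reprove the main theorem of~\cite{adamb}, Theorem~4.1 there, from first principles. For $K$ episodes of length $H$, it states that with high probability, and up to logarithmic factors,
\[
R(K)\lesssim
\begin{cases}
LH^{1+\frac1{d+1}}K^{\frac{d+d_\S-1}{d+d_\S}}, & d_\S>2,\\[2pt]
LH^{1+\frac1{d+1}}K^{\frac{d+d_\S+1}{d+d_\S+2}}, & d_\S\le2,
\end{cases}
\]
where $d$ is the dimension of the state-action space and $L$ collects the Lipschitz constants.

Both cases say that $R(K)\lesssim LHK\eps$ for a single scale $\eps$, roughly the diameter at which the partition would end up if all regions were used equally. Two observations lead directly to this form. First, the splitting rule already guarantees enough samples to make every statistical error comparable to a diameter, so visit counts never enter the regret sum. Second, a value function that is outdated for the current episode is still recent enough for any earlier episode. Reindexing the sum over episodes therefore removes the planning lag.

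\subsection{Related Work}

Our contribution is the simplified argument. The techniques it uses have earlier sources, which we list here.

\medskip\noindent\textbf{Adaptive Discretization}: The closest work after~\cite{adamb} is that of Sinclair, Banerjee and Yu~\cite{unified}. They analyze a variant of \AdaMB{} and obtain bounds in terms of the zooming dimension, which we do not attempt. Their analysis keeps the linear program and adds a clipping argument. Counting selections level by level, as we do instead, is the standard method for Lipschitz bandits~\cite{kleinberg,slivkins}. From~\cite{adamb} we retain, and reprove, the bound on the average diameter in Lemma~\ref{lem:samples} and the induction that gives optimism.

\medskip\noindent\textbf{One-Step Planning}: Efroni et al.~\cite{efroni} control one-step planning in finite MDPs through the monotonicity of the value estimates. Domingues et al.~\cite{domingues} extend this to a kernel algorithm, at the price of a fixed covering number; see~\cite{long} for recent bounds for kernel methods. We also use monotonicity and a fixed cover. Our reindexing of episodes is a simple relative of the one Jin et al.~\cite{jin} use for $Q$-learning. That optimism requires concentration only for the optimal value function is familiar from~\cite{azar,domingues}.

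\medskip\noindent\textbf{Empirical Measures}: Comparing measures along nested partitions goes back to Dudley~\cite{dudley} and underlies the rates in~\cite{weed}. The union bound over sign functions is the usual route to $\ell_1$ deviation bounds~\cite{weissman}, and Kar and Singh~\cite{kar} use it for adaptively discretized transition kernels. We apply these two devices directly to the martingale noise, which makes a reduction to independent samples unnecessary.

\subsection{Outline of Paper}

Sections~\ref{sec:prelim} and~\ref{sec:algorithm} fix the model and the algorithm. Section~\ref{sec:results} states the theorem and Section~\ref{sec:sketch} gives the plan. Sections~\ref{sec:concentration}--\ref{sec:derivation} contain the whole proof. Appendix~\ref{app:single} treats the implementation that updates only the selected region.

\section{Preliminaries}\label{sec:prelim}

\subsection{MDP and Policies}

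The MDP has state space $\S$, action space $\A$ and horizon $H$. Using the pair $z=(x,a)$ at step $h\in[H]$ produces a reward in $[0,1]$ with mean $r_h(z)$ and a next state with law $T_h(\cdot\mid z)$. We write $T_hf(z)=\int f\,dT_h(\cdot\mid z)$.

A policy $\pi$ consists of measurable maps $\pi_h:\S\to\A$. In episode $k\in[K]$ the agent follows a policy $\pi^k$, chosen from past data, from an arbitrary starting state $X_1^k$. Its state, action and reward at step $h$ are $X_h^k$, $A_h^k$ and $R_h^k$, and we set $Z_h^k=(X_h^k,A_h^k)$.

\subsection{Value Function and Bellman Equations}

The value of a policy and the optimal value satisfy $V_{H+1}^\pi=V_{H+1}^\star=0$ and
\[
V_h^\pi(x)=(r_h+T_hV_{h+1}^\pi)(x,\pi_h(x)),\qquad
Q_h^\star=r_h+T_hV_{h+1}^\star,\qquad
V_h^\star(x)=\sup_a Q_h^\star(x,a).
\]
All of these lie in $[0,H]$. The regret is $R(K)=\sum_{k=1}^K\big(V_1^\star-V_1^{\pi^k}\big)(X_1^k)$.

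\subsection{Metric Space and Lipschitz Assumptions}

The spaces $\S$ and $\A$ are compact metric spaces of dimensions $d_\S$ and $d_\A$, and $d=d_\S+d_\A$. We write $\D_\S$ for the metric on $\S$ and $\D$ for the metric on $\S\times\A$.

\begin{assumption}\label{ass:lipschitz}
For each $h$, the function $r_h$ is $L_r$-Lipschitz, the map $z\mapsto T_h(\cdot\mid z)$ is $L_T$-Lipschitz for the $1$-Wasserstein distance, and $V_h^\star$ is $L_V$-Lipschitz.
\end{assumption}

We use the condition on $T_h$ only in this form: if $f$ is $L_V$-Lipschitz, then $T_hf$ is $L_VL_T$-Lipschitz. Put $L=1+L_r+L_V+L_VL_T$.

The algorithm is defined relative to a dyadic partition of the space, whose properties we make explicit.

\begin{assumption}\label{ass:dyadic}
Each of $\S$ and $\A$ has nested Borel partitions into \emph{cells} of levels $\ell=0,1,\dots$, with a single cell at level $0$. Each cell contains a designated \emph{center}. The set $\Box_\ell$ of state cells of level $\ell$ has at most $\kappa2^{d_\S\ell}$ members, each of diameter at most $2^{-\ell}$. A \emph{ball} of level $\ell$ is a product $B=\S(B)\times\A(B)$ of two cells of that level. There are at most $\kappa2^{d\ell}$ of them, each of diameter at most $2^{-\ell}$.
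\end{assumption}

In~\cite{adamb} a ball has $2^d$ children of half its diameter, as for dyadic cubes, and $\kappa=1$. We allow any constant $\kappa\ge1$. We regard balls as nodes of a tree, write $\ell(B)$ for the level of $B$, and set $\D(B)=2^{-\ell(B)}$.

\section{Algorithm}\label{sec:algorithm}

We restate \AdaMB{} from Section~3 and Algorithm~2 of~\cite{adamb}. Its parameters are $\delta\in(0,1)$, a splitting factor $\phi\ge1$ and a constant $c\ge0$. Put
\[
\iota=\log(2HK^2/\delta),\qquad
\gamma=\begin{cases}d_\S,& d_\S>2,\\ d_\S+2,& d_\S\le2.\end{cases}
\]

\noindent\textbf{Adaptive State-Action Partitioning}: After episode $k$ the algorithm holds, for each $h$, a partition $\P_h^k$ of $\S\times\A$ into balls, together with estimates $\Qb_h^k$, $\Vt_h^k$ and $\Vb_h^k$. Initially $\P_h^0=\{\S\times\A\}$ and all three estimates equal $H-h+1$. Let $\S(\P_h^k)$ consist of the minimal sets among the $\S(B)$ with $B\in\P_h^k$. These sets partition $\S$, every such $\S(B)$ is a union of them, and they become finer as $k$ grows.

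\medskip\noindent\textbf{Selection Rule}: Let $B_h^k(x)$ maximize $\Qb_h^{k-1}(B)$ over the balls $B\in\P_h^{k-1}$ with $x\in\S(B)$, with ties broken by a fixed rule. The action $\pi_h^k(x)$ is the center of $\A(B_h^k(x))$. The \emph{selected} ball is $B_h^k=B_h^k(X_h^k)$, and it contains $Z_h^k$.

\medskip\noindent\textbf{Refine Partition}: Let $n_h^k(B)$ be the number of episodes $i\le k$ with $B_h^i=B$. The selected ball $B$ is replaced by its children if $n_h^k(B)+1\ge\phi2^{\gamma\ell(B)}$. Consequently
\begin{equation}\label{eq:split}
n_h^k(B)\le\phi2^{\gamma\ell(B)}\ \text{ always},\qquad
n_h^k(B)\ge\max\{1,\phi2^{\gamma\ell(B)}-1\}\ \text{ once $B$ has been split}.
\end{equation}

\noindent\textbf{Compute Estimates}: For $k\ge1$ and $B\in\P_h^k$, let $I$ be the set of episodes $i\le k$ in which $B_h^i$ is $B$ or an ancestor of $B$, and let $t=|I|$. We suppress the dependence of $I$ and $t$ on $(h,k,B)$. Since episode $1$ selects the root, $t\ge1$.

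For $i\in I$, the algorithm has recorded only the cell of level $\ell(B_h^i)$ that contains $X_{h+1}^i$. Let $\mu_i$ be uniform on the centers of the level-$\ell(B)$ cells inside that cell. The model and the bonuses are\footnote{In~\cite{adamb} the exponent in the weights of $\mu_i$ is printed with the opposite sign, and one case of $\Tucb$ sums over $B'\subseteq B$. We use normalized weights and sum over ancestors, as the accompanying text and proofs intend.}
\[
\rb_h^k(B)=\frac1t\sum_{i\in I}R_h^i,\qquad
\Tb_h^kf(B)=\frac1t\sum_{i\in I}\int f\,d\mu_i,\qquad
\Rucb_h^k(B)=\sqrt{\frac{8\iota}{t}}+4L_r\D(B),
\]
\[
\Tucb_h^k(B)=4L_V\sqrt{\frac{\log(HK^2/\delta)}{t}}+L_V\cdot
\begin{cases}
(5L_T+4)\D(B)+c\,t^{-1/d_\S},& d_\S>2,\\[2pt]
(5L_T+6)\D(B)+c\sqrt{2^{d_\S\ell(B)}/t},& d_\S\le2.
\end{cases}
\]
With the conventions $\Vb_{H+1}^k=0$ and $\Tucb_H^k=0$, episode $k$ ends with the following updates, for all $h$, $B\in\P_h^k$ and $x\in\S$:
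\begin{align}
\Qb_h^k(B)&=\rb_h^k(B)+\Rucb_h^k(B)+\Tb_h^k\Vb_{h+1}^{k-1}(B)+\Tucb_h^k(B),\label{eq:Q}\\
\Vt_h^k(x)&=\min\Big\{\Vt_h^{k-1}(x),\ \max_{B\in\P_h^k:\,x\in\S(B)}\Qb_h^k(B)\Big\},\label{eq:Vtilde}\\
\Vb_h^k(x)&=\min_{A\in\S(\P_h^k)}\Big\{\Vt_h^k(\tilde x(A))+L_V\D_\S(x,\tilde x(A))\Big\}.\label{eq:Vbar}
\end{align}
Here $\tilde x(A)$ is the center of $A$. By construction, $\Vt_h^k$ takes values in $[0,H]$, is nonincreasing in $k$, and is constant on each member of $\S(\P_h^k)$. The function $\Vb_h^k$ is $L_V$-Lipschitz.

\section{Main Results}\label{sec:results}

Throughout, the constants in $O(\cdot)$ depend only on $c$ and $\kappa$. In the setting of~\cite{adamb} they are therefore universal.

\subsection{Worst-Case Regret Guarantees}

\begin{theorem}\label{thm:regret}
Suppose that Assumptions~\ref{ass:lipschitz} and~\ref{ass:dyadic} hold, and let
\[
\eps=\big(\max\{\phi,H\}/K\big)^{1/(d+\gamma)}.
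\]
For any starting states, with probability at least $1-\delta$, the regret of \AdaMB{} satisfies
\[
R(K)=O\big(\iota^{3/2}LHK\eps\big).
\]
In particular, if $\phi\le H^{(d+\gamma)/(d+1)}$, then
\[
R(K)=O(\iota^{3/2})\cdot
\begin{cases}
LH^{1+\frac1{d+1}}K^{\frac{d+d_\S-1}{d+d_\S}}, & d_\S>2,\\[2pt]
LH^{1+\frac1{d+1}}K^{\frac{d+d_\S+1}{d+d_\S+2}}, & d_\S\le2.
\end{cases}
\]
\end{theorem}

The last display is Theorem~4.1 of~\cite{adamb}. That paper takes $\phi=H^{(d+d_\S)/(d+1)}$ in its description of the algorithm and $\phi=H^{(d+\gamma)/(d+1)}$ in its derivation. Both choices are covered.

\medskip\noindent\textbf{Comparison to the Original Proof}: The derivation in~\cite{adamb} absorbs a factor $4^d$, which does not arise here. We also avoid two of its steps that need further justification. Its Lemma~7.1 starts by bounding $\Vt_h^k(X_h^k)$ by $\Qb_h^k(B_h^k)$, although $B_h^k$ maximizes $\Qb_h^{k-1}$ and need not maximize $\Qb_h^k$. Its passage to high probability centers the regret at its unconditional mean, which need not give a martingale.

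\medskip\noindent\textbf{Choice of Parameters}: The theorem holds for every $c\ge0$, so the algorithm need not know the constant from~\cite{weed}. Apart from bounding the term that $c$ multiplies, the proof uses only $\gamma\ge\max\{2,d_\S\}$. For $d_\S\le2$ one may thus take $c=0$ and $\gamma=2$. This gives the exponent $(d+1)/(d+2)$ of $K$, the worst case of the bound in~\cite{unified}.

\subsection{Guarantees for Single-Ball Updates}

The pseudocode in~\cite{adamb} applies~\eqref{eq:Q} to every ball, whereas its running-time analysis updates only the selected one. The same argument covers this implementation, with a factor $2^d$ where the original derivation has $4^d$.

\begin{corollary}\label{cor:single}
Suppose that~\eqref{eq:Q} is applied only to $B_h^k$, or to its children if it has just been split, while other balls keep their values. If $\phi\ge H$ and every ball has at most $2^d$ children, then the bounds of Theorem~\ref{thm:regret} hold with an additional factor $2^d$.
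\end{corollary}

\section{Proof Sketch}\label{sec:sketch}

\noindent\textbf{Concentration and Clean Events} (Section~\ref{sec:concentration}): A ball of level $m+1$ has inherited at least $2^{\gamma m}$ samples. A $1$-Lipschitz function decomposes into layers, where layer $j$ has amplitude $O(2^{-j})$ and is constant on $O(2^{\gamma j})$ cells. Up to logarithms, layer $j\le m$ contributes noise $2^{-j}\sqrt{2^{\gamma j}/2^{\gamma m}}\le2^{-m}$. Each backup is thus accurate to about $L\D(B)$.

\medskip\noindent\textbf{Regret Decomposition} (Section~\ref{sec:decomposition}): We lay a fixed grid of scale $\eps$ over $\S\times\A$, for the analysis only. The value that episode $k$ expects at step $h$ is bounded using the reward and next-step value of the previous episode in the same grid cell. Summing over episodes gives a recursion in $h$, and first visits cost at most $H$ each.

\medskip\noindent\textbf{Sum of Diameters} (Section~\ref{sec:count}): A ball of diameter at most $\eps$ costs at most $\eps$ per selection. Larger balls are few, and each is split after a bounded number of selections.

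\medskip
If $\eps\ge1$, the theorem follows from $R(K)\le HK$. \emph{From now on we assume $\eps<1$.} Then $K\ge2$ and $e^\iota\ge8$.

\section{Concentration Bounds, Optimism, and Clean Events}\label{sec:concentration}

We first record what the splitting rule says about the samples of a ball.

\begin{lemma}\label{lem:samples}
Let $k\ge1$, let $B\in\P_h^k$ have level $\ell$, and put $m=\max\{\ell-1,0\}$. Let $B_0,\dots,B_\ell=B$ be the path from the root to $B$, and let $n_j=n_h^k(B_j)$. Then
\[
\text{(a)}\ \ t\ge2^{\gamma m},\qquad
\text{(b)}\ \ \frac1t\sum_{i\in I}\D(B_h^i)\le4\D(B),\qquad
\text{(c)}\ \ \sum_{j=0}^{\ell}\sqrt{n_j}\le\sqrt{5t}.
\]
\end{lemma}

\begin{proof}
The case $\ell=0$ is immediate. Otherwise put $t_j=n_0+\dots+n_{j-1}$, so that $t=t_\ell+n_\ell$. For $j<\ell$, \eqref{eq:split} gives $(2^\gamma-1)t_j\le\phi(2^{\gamma j}-1)\le n_j$, that is, $t_{j+1}\ge2^\gamma t_j$. Since $t_1\ge1$, this proves (a). Since $\gamma\ge2$, it also gives $n_j\le t_{j+1}\le4^{j+1-\ell}t_\ell$ for $j<\ell$. Therefore
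\[
\sum_{j=0}^{\ell}2^{-j}n_j\le2^{-\ell}(4t_\ell+n_\ell)\le4t\D(B),\qquad
\sum_{j=0}^{\ell}\sqrt{n_j}\le2\sqrt{t_\ell}+\sqrt{n_\ell}\le\sqrt{5t},
\]
the last step by Cauchy--Schwarz.
\end{proof}

\subsection{Concentration for a Fixed Function}

We use the Azuma--Hoeffding inequality~\cite{azuma,hoeffding} in the following form. Let $(\eta_i)$ be a finite adapted sequence such that, given the past, $\eta_i$ has mean zero and lies in an interval of length $w$. Let $\chi_i\in\{0,1\}$ be predictable, with $\sum_i\chi_i\le n$ for a fixed $n$. Then for every $u>0$,
\begin{equation}\label{eq:azuma}
\mathbb P\Big(\Big|\sum_i\chi_i\eta_i\Big|>w\sqrt{nu}\Big)\le2e^{-2u}.
\end{equation}
This is the Chernoff bound for the usual supermartingale $\exp\sum_i\chi_i(\lambda\eta_i-\lambda^2w^2/8)$.

\begin{lemma}\label{lem:fixed}
Fix $h$ and $u>0$. Let $\eta_i=R_h^i-r_h(Z_h^i)$ and $w=1$, or let $\eta_i=f(X_{h+1}^i)-T_hf(Z_h^i)$ for a fixed Borel function $f$ with values in an interval of length $w$. With probability at least $1-2K^2e^{-2u}$,
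\[
\Big|\frac1t\sum_{i\in I}\eta_i\Big|\le w\sqrt{\frac{5u}{t}}\qquad\text{for all }k\in[K]\text{ and }B\in\P_h^k.
\]
\end{lemma}

\begin{proof}
For $s,n\in[K]$, let $\chi_i$ indicate that $i$ is among the first $n$ episodes $i\ge s$ with $B_h^i=B_h^s$. This is known before the outcome of step $h$ in episode $i$, so~\eqref{eq:azuma} applies. Take a union bound over the $K^2$ pairs $(s,n)$.

Now consider a ball $B_j$ on the path to $B$ with $n_j\ge1$. Take $s$ to be the episode of its first selection, and $n=n_j$. The terms $\eta_i$ from its selections up to episode $k$ then sum to at most $w\sqrt{n_ju}$ in absolute value. Add over $j$ and use Lemma~\ref{lem:samples}(c).
\end{proof}

A \emph{sign function of level $j$} is a function $\S\to\{-1,1\}$ that is constant on each cell of $\Box_j$. Since $\gamma\ge d_\S$, there are at most $2^{N_j}$ of them, where $N_j=\kappa2^{\gamma j}\ge4^j$. The \emph{clean event} $\mathcal E$ is that, for every $h$, the conclusion of Lemma~\ref{lem:fixed} holds
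\begin{itemize}
\item for the rewards ($w=1$) and for $f=V_{h+1}^\star$ ($w=L_V$), with $u=\iota$;
\item for every sign function of every level $j\ge1$ ($w=2$), with $u=N_j\iota$.
\end{itemize}
Using $2HK^2=\delta e^\iota$ and $e^\iota\ge8$, we get
\[
\mathbb P(\mathcal E^c)\le\delta e^\iota\Big(2e^{-2\iota}+\sum_{j\ge1}2^{N_j}e^{-2N_j\iota}\Big)
\le\delta\Big(\frac14+\sum_{j\ge1}4^{-N_j}\Big)\le\frac\delta2.
\]

\subsection{Concentration for All Lipschitz Functions}

For $k\ge1$ and $B\in\P_h^k$, write
\[
\nu(f)=\frac1t\sum_{i\in I}\big(f(X_{h+1}^i)-T_hf(Z_h^i)\big).
\]
This functional is linear, vanishes on constants, and satisfies $|\nu(f)|\le2\|f\|_\infty$.

\begin{lemma}\label{lem:lipschitz}
On $\mathcal E$, we have $|\nu(f)|=O(\iota^{3/2}L_V\D(B))$ for all $h$, $k\ge1$, $B\in\P_h^k$ and all $L_V$-Lipschitz $f$.
\end{lemma}

\begin{proof}
Let $m$ be as in Lemma~\ref{lem:samples}. Let $f_j(x)$ be the value of $f$ at the center of the cell of $\Box_j$ that contains $x$. Then $f_0$ is constant and $\|f-f_m\|_\infty\le L_V2^{-m}$.

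For $1\le j\le m$, the difference $f_j-f_{j-1}$ is constant on the cells of $\Box_j$ and bounded by $L_V2^{1-j}$. It is therefore $L_V2^{1-j}$ times a convex combination of sign functions of level $j$. Since $t\ge2^{\gamma m}$ and $\gamma\ge2$, on $\mathcal E$ we have
\[
|\nu(f_j-f_{j-1})|\le L_V2^{1-j}\cdot2\sqrt{5\kappa\iota\,2^{\gamma(j-m)}}\le4\sqrt{5\kappa\iota}\,L_V2^{-m}.
\]
Summing gives $|\nu(f)|\le(4m\sqrt{5\kappa\iota}+2)L_V2^{-m}$. Finally, $2^{-m}\le2\D(B)$, and $m\le\iota$ because $4^m\le t\le K$.
\end{proof}

\subsection{Optimism Principle}

\begin{lemma}\label{lem:backup}
There is a number $\beta=O(\iota^{3/2}L)$ such that the following hold on $\mathcal E$ for every $h$.
\begin{enumerate}
\item[(a)] $\Vt_h^k\ge V_h^\star$ for all $k\ge0$.
\item[(b)] $\Qb_h^k(B)\le(r_h+T_h\Vb_{h+1}^{k-1})(z)+\beta\D(B)$ for all $k\ge1$, $B\in\P_h^k$ and $z\in B$.
\end{enumerate}
\end{lemma}

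\begin{proof}
Let $z\in B$ and $i\in I$. Both $z$ and $Z_h^i$ lie in $B_h^i$, and $\mu_i$ is supported within distance $\D(B_h^i)$ of $X_{h+1}^i$. Averaging over $i$ with Lemma~\ref{lem:samples}(b), we get on $\mathcal E$, for every $L_V$-Lipschitz $f$,
\begin{align}
|\rb_h^k(B)-r_h(z)|&\le\sqrt{5\iota/t}+4L_r\D(B)\le\Rucb_h^k(B),\label{eq:rerror}\\
|\Tb_h^kf(B)-T_hf(z)|&\le|\nu(f)|+4L_V(1+L_T)\D(B).\label{eq:Terror}
\end{align}

(a) For $h<H$ and $f=V_{h+1}^\star$, the right side of~\eqref{eq:Terror} is at most $\Tucb_h^k(B)$, because $|\nu(f)|\le L_V\sqrt{5\iota/t}$ and $5\iota\le16\log(HK^2/\delta)$. For $h=H$ the left side is zero.

We show by induction on $k$ that both $\Vt_h^k$ and $\Vb_h^k$ dominate $V_h^\star$ for all $h$. This is clear for $k=0$. Given the claim for $k-1$, the update~\eqref{eq:Q} and the bounds above yield $\Qb_h^k(B)\ge Q_h^\star(z)$ for all $z\in B$. Every pair $(x,a)$ lies in some ball of $\P_h^k$, so~\eqref{eq:Vtilde} gives $\Vt_h^k\ge V_h^\star$. Since $V_h^\star$ is $L_V$-Lipschitz, \eqref{eq:Vbar} then gives $\Vb_h^k\ge V_h^\star$.

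(b) Lemma~\ref{lem:samples}(a) gives $t^{-1/2}\le t^{-1/\gamma}\le2\D(B)$. When $d_\S\le2$ it also gives
\[
\sqrt{2^{d_\S\ell}/t}\le2^{d_\S(\ell-m)/2}\,2^{-m}\le4\D(B).
\]
Hence both bonuses are $O(\sqrt\iota\,L\D(B))$. Substitute~\eqref{eq:rerror} and~\eqref{eq:Terror}, with $f=\Vb_{h+1}^{k-1}$, into~\eqref{eq:Q}, and apply Lemma~\ref{lem:lipschitz}.
\end{proof}

\section{Sample-Path Regret Decomposition}\label{sec:decomposition}

Define $U_{H+1}^k=0$ and, for $h\le H$,
\[
U_h^k(x)=\Vt_h^{k-1}(x)+L_V\D(B_h^k(x)).
\]
This function is known before episode $k$, and it dominates the current value estimate and all later ones:
\begin{equation}\label{eq:dominate}
\Vb_h^j\le U_h^k\qquad\text{for all }j\ge k-1.
\end{equation}
This is clear for $j=0$ or $h=H+1$. Otherwise, choose in~\eqref{eq:Vbar} the cell $A\in\S(\P_h^j)$ that contains $x$. It lies inside $\S(B_h^k(x))$, and $\Vt_h^j(\tilde x(A))=\Vt_h^j(x)\le\Vt_h^{k-1}(x)$.

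Put $G_h^k=U_h^k-V_h^{\pi^k}$ and $\xi_h^k=T_hG_{h+1}^k(Z_h^k)-G_{h+1}^k(X_{h+1}^k)$.

\begin{lemma}\label{lem:decomposition}
On $\mathcal E$,
\[
R(K)\le\sum_{h=1}^HE_h+\sum_{k=1}^K\sum_{h=1}^H\xi_h^k,
\quad\text{where}\quad
E_h=(\beta+L_V)\sum_{k=1}^K\D(B_h^k)+2LK\eps+\kappa H\eps^{-d}.
\]
\end{lemma}

\begin{proof}
Fix $h$, and let $p$ be the level with $\eps\le2^{-p}<2\eps$. Group the episodes $k$ according to the ball of level $p$ that contains $Z_h^k$. There are at most $\kappa\eps^{-d}$ groups. Put $y_k=(r_h+T_hU_{h+1}^k)(Z_h^k)\ge0$.

Suppose that $k$ is not first in its group, and let $i$ be its immediate predecessor there. Then
\begin{align*}
\Vt_h^{k-1}(X_h^k)
&\le\Qb_h^{k-1}(B_h^k) &&\text{(\eqref{eq:Vtilde} and the selection rule)}\\
&\le(r_h+T_h\Vb_{h+1}^{k-2})(Z_h^k)+\beta\D(B_h^k) &&\text{(Lemma~\ref{lem:backup}(b))}\\
&\le(r_h+T_h\Vb_{h+1}^{k-2})(Z_h^i)+2L\eps+\beta\D(B_h^k) &&\text{(this function is $L$-Lipschitz)}\\
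&\le y_i+2L\eps+\beta\D(B_h^k) &&\text{(\eqref{eq:dominate}, as $k-2\ge i-1$).}
\end{align*}
If $k$ is first in its group, we use $\Vt_h^{k-1}\le H$ instead. Each episode is the immediate predecessor of at most one other, so summing over $k$ gives
\[
\sum_kU_h^k(X_h^k)\le\sum_ky_k+E_h.
\]
By the Bellman equation, $y_k-V_h^{\pi^k}(X_h^k)=T_hG_{h+1}^k(Z_h^k)$. Subtracting $\sum_kV_h^{\pi^k}(X_h^k)$ from both sides therefore yields
\[
\sum_kG_h^k(X_h^k)\le\sum_kG_{h+1}^k(X_{h+1}^k)+\sum_k\xi_h^k+E_h.
\]
Sum over $h$ and use $G_{H+1}^k=0$. The claim follows because $R(K)\le\sum_kG_1^k(X_1^k)$ by Lemma~\ref{lem:backup}(a).
\end{proof}

\section{Adversarial Bounds for Counts over Partitions}\label{sec:count}

The partition now enters only through the diameters of the selected balls.

\begin{lemma}\label{lem:count}
For every $h$ and on every sample path, $\sum_{k=1}^K\D(B_h^k)\le3\kappa K\eps$.
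\end{lemma}

\begin{proof}
Episodes with $\D(B_h^k)\le\eps$ contribute at most $K\eps$. There are at most $\kappa2^{d\ell}$ balls of level $\ell$, and by~\eqref{eq:split} each is selected at most $\phi2^{\gamma\ell}$ times. The other episodes therefore contribute at most
\[
\sum_{\ell\ge0:\,2^{-\ell}>\eps}\kappa\phi\,2^{(d+\gamma-1)\ell}\le2\kappa\phi\,\eps^{1-d-\gamma}\le2\kappa K\eps,
\]
since the ratio of the series is at least $2$ and $\phi\le K\eps^{d+\gamma}$.
\end{proof}

\section{Regret Derivation}\label{sec:derivation}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Each $G_{h+1}^k$ is known before episode $k$ and takes values in $[-H,H+L_V]$. In chronological order, the $\xi_h^k$ therefore satisfy~\eqref{eq:azuma} with $w=2LH$ and $n=HK$. Taking $u=\iota$, we get
\[
\sum_{k,h}\xi_h^k\le2LH\sqrt{HK\iota}
\]
outside an event of probability $2e^{-2\iota}\le\delta/2$.

Since $H\le K\eps^{d+\gamma}$, $\gamma\ge2$ and $\eps<1$, we have $H\eps^{-d}\le K\eps$ and $\sqrt{HK}\le K\eps$. Lemmas~\ref{lem:decomposition} and~\ref{lem:count} now show that, with probability at least $1-\delta$,
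\[
R(K)\le\big(3\kappa(\beta+L_V)+2L+\kappa+2L\sqrt\iota\big)HK\eps=O(\iota^{3/2}LHK\eps).
\]
If $\phi\le H^{(d+\gamma)/(d+1)}$, then $K\eps\le H^{1/(d+1)}K^{(d+\gamma-1)/(d+\gamma)}$. Substituting the two values of $\gamma$ gives the stated rates.
\end{proof}

\section{Conclusion}

The regret bound for \AdaMB{} follows from three facts. Backups are accurate to the diameter of their ball, the planning lag disappears when episodes are reindexed, and the selected diameters average to $O(\eps)$. The condition $\gamma\ge d_\S$, which separates the rate from the model-free one when $d_\S>2$, enters only through the count of sign functions once $c=0$. Improving the rate by this route would mean replacing Lemma~\ref{lem:lipschitz} with a bound for just those value functions that the algorithm produces.

\appendix

\section{Implementation with Single-Ball Updates}\label{app:single}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
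Lemmas~\ref{lem:samples}--\ref{lem:lipschitz}, Lemma~\ref{lem:count} and inequality~\eqref{eq:dominate} do not depend on which $Q$-values are recomputed. Lemma~\ref{lem:backup}(a) still holds, since a retained value stays optimistic. Lemma~\ref{lem:backup}(b) holds whenever $\Qb_h^k(B)$ is recomputed.

In the proof of Lemma~\ref{lem:decomposition}, group the episodes by their selected ball instead. If $i$ immediately precedes $k$ in the group of $B$, then $B$ was not split in episode $i$, and its value was last recomputed there. By Lemma~\ref{lem:backup}(b) at $z=Z_h^i$ and~\eqref{eq:dominate},
\[
\Qb_h^{k-1}(B)=\Qb_h^i(B)\le(r_h+T_h\Vb_{h+1}^{i-1})(Z_h^i)+\beta\D(B)\le y_i+\beta\D(B).
\]
So that lemma holds with $\kappa\eps^{-d}$ replaced by the number of groups at step $h$.

By~\eqref{eq:split}, a split ball of level $\ell$ was selected at least $\frac12\phi2^{\gamma\ell}$ times, so it contributes at least $\phi/2$ to the sum in Lemma~\ref{lem:count}. Hence at most $6\kappa K\eps/\phi$ balls are split, and there are at most $1+6\kappa2^dK\eps/\phi$ groups. Each group costs $H\le\min\{\phi,K\eps\}$, for a total of at most $7\kappa2^dK\eps$ per step. The rest of Section~\ref{sec:derivation} is unchanged.
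\end{proof}

\end{document}
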